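\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}

\title{A Counting Proof of Convergence for\\ Adaptive Bregman Proximal SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman proximal SAGA with safeguarded adaptive steps converges at the ergodic rate $O(n/K)$ on convex finite sums in any finite-dimensional normed space. Jin et al.\ (2026) prove this with a Lyapunov function on the gradient table, paying for the variance with half of the objective gap. We give a proof that needs neither device. A stored gradient is overwritten at most once, and this fact bounds the variance of the whole run by the linearization errors of the smooth term. The same errors occur with the opposite sign in the basic proximal inequality, so they cancel. The argument gives the theorem with smaller constants, for a wider range of step sizes, and against an arbitrary comparator. We also recover the accompanying restarted and nonconvex guarantees, again without a Lyapunov function for the table.
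\end{abstract}

\section{Introduction}
Let $\mathbf E$ be a real normed space of finite dimension, and consider the problem
\begin{equation}
    \min_{x\in\mathbf E}\ F(x):=f(x)+h(x),
    \qquad f:=\frac1n\sum_{i=1}^n f_i,
\end{equation}
with smooth losses $f_i:\mathbf E\to\mathbb R$ and a convex term $h$ that may take the value $+\infty$. Given a gradient estimate $\widetilde\nabla_k$ and a Bregman divergence $D_\psi$, a Bregman proximal stochastic gradient (BPSG) method moves to
\begin{equation}\label{eq:update}
    x_{k+1}=\arg\min_x\Big\{h(x)+\langle\widetilde\nabla_k,x\rangle+\frac1{\eta_k}D_\psi(x,x_k)\Big\}.
\end{equation}

The method Ada-BPSG of Jin et al.~\cite{jin} takes $\widetilde\nabla_k$ from SAGA~\cite{saga} with batch size $b$, and takes nondecreasing steps $\eta_k\in[\eta_{\min},\eta_{\max}]$ from a clipped Barzilai--Borwein rule~\cite{bb}. Their main result \cite[Theorem~3.6]{jin} concerns the average $\bar x_K:=\frac1K\sum_{k=1}^Kx_k$ in the convex case. With the constants of Assumption~\ref{assump} below, it states that $\eta_{\max}\leq(\bar L+32\sigma_bM/b)^{-1}$ implies
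\begin{equation}\label{eq:source}
    \E F(\bar x_K)-F(x^*)\leq\frac2K\left[\Big(\frac n{4b}+\frac12\Big)\big(F(x_0)-F(x^*)\big)+\frac{D_\psi(x^*,x_0)}{\eta_{\min}}\right].
\end{equation}

The obstacle in proving \eqref{eq:source} is that the variance of $\widetilde\nabla_k$ depends on stale gradients, which the current iterate does not control. The customary remedy is to attach a potential to the table, derive its recursion, and weight it so that it fits the descent inequality. Our aim is to remove this step.

\subsection{Related work and positioning}
The original analysis of SAGA~\cite{saga} is Euclidean and uses a Lyapunov function. The unified analysis of Khaled et al.~\cite{khaled}, also Euclidean, starts from a recursion for the table error and absorbs the variance into the objective gap. Xie et al.~\cite{xie} introduced a Lyapunov function suited to general norms, and the proof of \eqref{eq:source} in~\cite{jin} follows their design. Dragomir et al.~\cite{dragomir} analyze Bregman SAGA under a different hypothesis on the kernel. The recent short proofs in~\cite{zhu,fareed} are Euclidean and are directed at linear rates. Table~\ref{tab} compares the arguments closest to ours.

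Several ideas used below are borrowed. The one-step inequality is the standard one for stochastic mirror descent~\cite{chen,lan}, and both it and the sampling bound \eqref{eq:sampling} occur in~\cite{jin}. Keeping the surplus in the convexity inequality goes back at least to \cite[Lemma~1]{saga}, where it offsets the fresh-gradient part of the variance while the table stays in the Lyapunov function. Joulani et al.~\cite{joulani} use such negative terms in accelerated variance reduction. Driggs et al.~\cite{driggs} bound the estimator error summed over a run, by way of recursions. The nonconvex proof compares with the full-gradient step as in~\cite{reddi,jin}, and uses the familiar geometric lifetime of a table entry (see, e.g.,~\cite{fareed}). These precedents suggest a question:

\emph{Can the surplus in the convexity inequality pay for the stale gradients directly, so that the table never has to be tracked?}

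\begin{table}[t]
\centering\small
\caption{Proofs of the ergodic $O(1/K)$ rate of proximal SAGA for convex objectives. Here $D_f$ is the linearization error of $f$ and $u$ is any comparator.}
\label{tab}
\begin{tabular}{llll}
\toprule
Analysis & Norm & Table handled by & Variance charged to\\
\midrule
Defazio et al.~\cite{saga} & Euclidean & Lyapunov function & $D_f(x_k,x^*)$ and $D_f(x^*,x_k)$\\
Khaled et al.~\cite{khaled} & Euclidean & error recursion & objective gap\\
Xie et al.~\cite{xie}, Jin et al.~\cite{jin} & any & Lyapunov function & objective gap\\
\textbf{This paper} & any & counting & $D_f(u,x_k)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
The answer is yes, up to one term for the initial table.
\begin{itemize}
    \item \textbf{A proof by counting and cancellation.}\par
    We charge each overwritten table entry to the iteration that wrote it. This bounds the total variance by $\sum_k\E D_f(u,x_k)$ and an initial term, up to a constant factor (Lemma~\ref{lem:convex}). That sum cancels against the one-step inequalities, leaving a single telescoping sum. There is no table potential, no recursion, and no absorption of the objective gap.

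    \item \textbf{The full theorem and its companions.}\par
    Theorem~\ref{thm:main} contains \eqref{eq:source}, with $16$ in place of $32$ in the step-size condition and with a smaller right-hand side. Theorems~\ref{thm:restart} and~\ref{thm:nonconvex} contain the other two theorems of~\cite{jin}. All three are derived from the assumptions alone, without invoking any cited result.
\end{itemize}

\section{Algorithm}
Ada-BPSG~\cite{jin} keeps one stored gradient $\nabla f_i(\varphi_i^k)$ per component, starting from $\varphi_i^0=x_0$. At iteration $k$ it draws a batch $B_k\subset\{1,\ldots,n\}$ of size $b$ and applies \eqref{eq:update} with
\begin{equation}\label{eq:saga}
    \widetilde\nabla_k:=\frac1b\sum_{i\in B_k}y_i^k+\frac1n\sum_{i=1}^n\nabla f_i(\varphi_i^k),
    \qquad
    y_i^k:=\nabla f_i(x_k)-\nabla f_i(\varphi_i^k).
\end{equation}
It then overwrites the sampled entries: $\varphi_i^{k+1}=x_k$ if $i\in B_k$, and $\varphi_i^{k+1}=\varphi_i^k$ otherwise.

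The step starts at some $\eta_0\in[\eta_{\min},\eta_{\max}]$. At fixed intervals, a Barzilai--Borwein ratio is computed from earlier batches and clipped to $[\eta_{\min},\eta_{\max}]$, and it replaces the current step if it is larger. The formula for this ratio plays no part in the analysis, here or in~\cite{jin}.

\section{Convergence Analysis}
Each rate comes from summing a one-step inequality and inserting a bound on the total variance. This section fixes the setting, derives two elementary facts, and states the results. The remaining proofs are in Appendix~\ref{app}.

\subsection{Preliminaries}
\paragraph{Normed-space notation.}
We write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and $\E_k$ for expectation given $\mathcal F_k:=\sigma(B_0,\ldots,B_{k-1})$. The horizon $K\geq1$ is fixed, and sums over $k$ run from $0$ to $K-1$ unless shown otherwise. The estimation error and the displacement are
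\[
    e_k:=\widetilde\nabla_k-\nabla f(x_k),\qquad d_k:=x_{k+1}-x_k.
\]
Each iterate takes finitely many values, so no question of integrability arises.

\paragraph{Bregman geometry.}
For any $g:\mathbf E\to\mathbb R$ differentiable at $z$, put $D_g(u,z):=g(u)-g(z)-\langle\nabla g(z),u-z\rangle$. We need one fact about minimizers. If $h$ is proper and convex and $z$ minimizes $g+h$, then
\begin{equation}\label{eq:min}
    D_g(u,z)\leq(g+h)(u)-(g+h)(z)\qquad\text{for all }u.
\end{equation}
Indeed, minimality and the convexity of $h$ give $0\leq t^{-1}[g(z+t(u-z))-g(z)]+h(u)-h(z)$ for $0<t\leq1$. Let $t\downarrow0$ and add $D_g(u,z)$ to both sides.

\subsection{Safeguarded step-size framework}
All results hold for every step-size rule such that
\begin{equation}\label{eq:steps}
    \eta_k\text{ is }\mathcal F_k\text{-measurable},
    \qquad 0<\eta_{\min}\leq\eta_k\leq\eta_{\max},
\end{equation}
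and we assume \eqref{eq:steps} throughout. The convex results also require $\eta_k$ to be nondecreasing. Ada-BPSG has these properties by construction.

\subsection{Assumptions}
The following conditions are implied by \cite[Assumption~3.4]{jin}.
\begin{assumption}\label{assump}
The convex results use Items 1--4 and 6. The nonconvex results use Items 1--5.
\begin{enumerate}
    \item \textbf{Geometry.} The kernel $\psi$ is differentiable with $D_\psi(x,y)\geq\frac12\|x-y\|^2$, and $h$ is proper, closed and convex. The proximal subproblems are uniquely solvable.
    \item \textbf{Region.} All iterates lie in a fixed convex set $D$, at whose points every $f_i$ is differentiable.
    \item \textbf{Sampling.} Given $\mathcal F_k$, the batch $B_k$ is a uniformly random set of $b$ indices. There is a constant $\sigma_b\geq1$ such that any fixed $v_1,\ldots,v_n\in\mathbf E^*$ with mean $\bar v$ satisfy
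    \[
        \E\Big\|\frac1b\sum_{i\in B_k}(v_i-\bar v)\Big\|_*^2\leq\frac{\sigma_b}{bn}\sum_{i=1}^n\|v_i-\bar v\|_*^2.
    \]
    \item \textbf{Relative smoothness.} $D_f(x,y)\leq\bar LD_\psi(x,y)$ for $x,y\in D$.
    \item \textbf{Component smoothness.} $\|\nabla f_i(x)-\nabla f_i(y)\|_*\leq M\|x-y\|$ for all $i$ and $x,y\in D$.
    \item \textbf{Self-bounding.} Every $f_i$ is convex on $D$, with $\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\leq2MD_{f_i}(x,y)$ for $x,y\in D$.
\end{enumerate}
\end{assumption}

\paragraph{Role of the assumptions.}
The left side of Item~6 is symmetric in $x$ and $y$, so it can be bounded by either $D_{f_i}(x,y)$ or $D_{f_i}(y,x)$. The choice matters. The proof in~\cite{jin} uses $D_{f_i}(x_k,x^*)$, whose average must then be compared with the objective gap and absorbed. We use $D_{f_i}(x^*,x_k)$, whose average is already present in the one-step inequality and is discarded in~\cite{jin}.

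\subsection{Variance bounds}
Let $\bar y^k$ be the mean of $y_1^k,\ldots,y_n^k$. By \eqref{eq:saga}, $e_k=\frac1b\sum_{i\in B_k}(y_i^k-\bar y^k)$, and each $y_i^k$ is $\mathcal F_k$-measurable. Since $\|y_i^k-\bar y^k\|_*^2\leq2\|y_i^k\|_*^2+\frac2n\sum_j\|y_j^k\|_*^2$, Item~3 gives
\begin{equation}\label{eq:sampling}
    \E_ke_k=0,\qquad
    \E_k\|e_k\|_*^2\leq\frac{4\sigma_b}{bn}\sum_{i=1}^n\|y_i^k\|_*^2.
\end{equation}
The vector $y_i^k$ is the jump that entry $i$ of the table makes if it is sampled at time $k$. Along a run, each stored gradient is an endpoint of at most two jumps: the one that writes it and the one that overwrites it. This removes the table from the total variance.

\begin{lemma}[Convex total variance]\label{lem:convex}
Under Items 2, 3 and 6 of Assumption~\ref{assump}, every fixed $u\in D$ satisfies
\[
    \sum_k\E\|e_k\|_*^2\leq\frac{32\sigma_bM}{b}\left[\frac n{2b}D_f(x_0,u)+\sum_k\E D_f(u,x_k)\right].
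\]
\end{lemma}

\subsection{Convex analysis}
The step-size condition below is the one under which the last sum in Lemma~\ref{lem:convex} cancels.

\begin{theorem}\label{thm:main}
Let Items 1--4 and 6 of Assumption~\ref{assump} hold, and let the steps be nondecreasing with
\[
    \eta_{\max}\leq\frac1{\bar L+16\sigma_bM/b}.
\]
Then, for every fixed $u\in D\cap\dom h$,
\begin{equation}\label{eq:any}
    \E F(\bar x_K)-F(u)\leq\frac1K\left[\frac n{2b}D_f(x_0,u)+\frac{D_\psi(u,x_0)}{\eta_{\min}}\right].
\end{equation}
In particular, if $x^*\in D$ minimizes $F$, then
\begin{equation}\label{eq:main}
    \E F(\bar x_K)-F(x^*)\leq\frac1K\left[\frac n{2b}\big(F(x_0)-F(x^*)\big)+\frac{D_\psi(x^*,x_0)}{\eta_{\min}}\right].
\end{equation}
\end{theorem}

Every step sequence allowed in \eqref{eq:source} is allowed here. The right side of \eqref{eq:source} exceeds that of \eqref{eq:main} by $\frac1K[F(x_0)-F(x^*)+D_\psi(x^*,x_0)/\eta_{\min}]\geq0$. Hence Theorem~\ref{thm:main} implies \cite[Theorem~3.6]{jin} in full.

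\begin{remark}[What is removed]
The proof in~\cite{jin} selects a subgradient of $h$ at $x^*$ and uses it to split the objective gap into nonnegative component terms. It builds a table potential from these terms, derives its recursion, and chooses its weight to match the variance bound. It then absorbs half of the gap and telescopes three sequences. The count in Appendix~\ref{app:count} replaces all of these steps except the telescoping of $D_\psi$. In expectation, the count agrees with the sum of the usual table recursion. The saving comes from applying it once, separately from the descent inequality, with Item~6 oriented so that its output cancels. Optimality of $x^*$ is needed only to pass from \eqref{eq:any} to \eqref{eq:main}.
\end{remark}

The restart argument of~\cite{xie,jin} now gives a linear rate.

\begin{theorem}\label{thm:restart}
In the setting of \eqref{eq:main}, assume that $F(x)-F(x^*)\geq\mu D_\psi(x^*,x)$ on $D$ for some $\mu>0$. Let $x^{(t+1)}$ be the averaged iterate of a run satisfying the hypotheses of Theorem~\ref{thm:main}, with both iterate and table started at $x^{(t)}$. If each run has length $K\geq n/b+2/(\mu\eta_{\min})$, then
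\[
    \E F(x^{(\tau)})-F(x^*)\leq2^{-\tau}\big(F(x^{(0)})-F(x^*)\big)\qquad(\tau\geq0).
\]
\end{theorem}

This contains \cite[Theorem~3.8]{jin}, which requires $K\geq n/b+2+4/(\mu\eta_{\min})$.

\subsection{Nonconvex analysis}
This subsection is not needed for Theorem~\ref{thm:main}. Without convexity, the total variance is cancelled by a different term of the one-step inequality, the squared displacement. Set
\[
    \Gamma_b:=\frac{8\sigma_bM^2n(2n-b)}{b^3}.
\]

\begin{lemma}[Nonconvex total variance]\label{lem:nonconvex}
Under Items 2, 3 and 5 of Assumption~\ref{assump},
\[
    \sum_k\E\|e_k\|_*^2\leq\Gamma_b\sum_k\E\|d_k\|^2.
\]
\end{lemma}

Let $\widetilde x_{k+1}$ be the point that \eqref{eq:update} returns when $\widetilde\nabla_k$ is replaced by $\nabla f(x_k)$. As in~\cite{jin}, stationarity is measured by $\mathcal R_k:=(x_k-\widetilde x_{k+1})/\eta_{\max}$.

\begin{theorem}\label{thm:nonconvex}
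Let Items 1--5 of Assumption~\ref{assump} hold, let $F\geq F_{\inf}>-\infty$, and let $\Gamma_b\eta_{\max}+\bar L\leq1/\eta_{\max}$. Then
\[
    \frac1K\sum_k\E\|\mathcal R_k\|^2\leq\frac{2(F(x_0)-F_{\inf})}{K\eta_{\max}}.
\]
\end{theorem}

The left side is the mean squared residual at an independent uniform index, so this is \cite[Theorem~3.11]{jin} with the same constants.

\section{Conclusion}
An ergodic bound depends only on the variance summed over the run, and for SAGA that sum can be bounded by counting writes and overwrites. In the convex case the result cancels against the linearization errors in the proximal inequality. This proves the $O(n/K)$ rate of Ada-BPSG in any norm without a Lyapunov function for the table.

\paragraph{Limitations and directions.}
The orders of convergence are those of~\cite{jin}. The safeguard still depends on $\bar L$, $M$ and $\sigma_b$, and the convex results still assume nondecreasing steps. The count itself holds for any sequence of batches, which may make it useful for other sampling schemes.

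\appendix
\section{Proofs and Supplementary Details}\label{app}
Together with \eqref{eq:min} and \eqref{eq:sampling}, the first three subsections form the entire proof of Theorem~\ref{thm:main}. We write $\beta:=1/\eta_{\max}-\bar L$, which is nonnegative in all three theorems.

\subsection{Auxiliary inequality}
For every outcome and every $u\in\dom h$,
\begin{equation}\label{eq:step}
    F(x_{k+1})-F(u)+D_f(u,x_k)
    \leq\frac{D_\psi(u,x_k)-D_\psi(u,x_{k+1})}{\eta_k}
    +\langle e_k,u-x_{k+1}\rangle-\frac\beta2\|d_k\|^2.
\end{equation}
To see this, apply \eqref{eq:min} at $z=x_{k+1}$ to $g=\langle\widetilde\nabla_k,\cdot\rangle+D_\psi(\cdot,x_k)/\eta_k$, for which $D_g=D_\psi/\eta_k$. This gives the first line below, and the definition of $D_f$ gives the second:
\begin{align*}
    h(x_{k+1})-h(u)&\leq\langle\widetilde\nabla_k,u-x_{k+1}\rangle
    +\frac{D_\psi(u,x_k)-D_\psi(u,x_{k+1})-D_\psi(x_{k+1},x_k)}{\eta_k},\\
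    f(x_{k+1})-f(u)&=-\langle\nabla f(x_k),u-x_{k+1}\rangle+D_f(x_{k+1},x_k)-D_f(u,x_k).
\end{align*}
Add them, and note that $D_f(x_{k+1},x_k)-D_\psi(x_{k+1},x_k)/\eta_k\leq-\frac\beta2\|d_k\|^2$ by Items 4 and 1. \qed

\subsection{Proof of Lemma \ref{lem:convex}}\label{app:count}
Fix $i$ and put $r(x):=\|\nabla f_i(x)-\nabla f_i(u)\|_*^2$. If $i$ is sampled at times $k_1<\cdots<k_m$, then the points overwritten at these times are $x_0,x_{k_1},\ldots,x_{k_{m-1}}$. Hence, for every outcome,
\[
    \sum_{k:\,i\in B_k}\|y_i^k\|_*^2
    \leq2\sum_{k:\,i\in B_k}\big(r(\varphi_i^k)+r(x_k)\big)
    \leq2r(x_0)+4\sum_{k:\,i\in B_k}r(x_k).
\]
Given $\mathcal F_k$, the vectors $y_i^k$ and $x_k$ are fixed, and $i\in B_k$ has probability $b/n$. Take expectations, multiply by $n/b$, and use Item~6:
\[
    \sum_k\E\|y_i^k\|_*^2
    \leq\frac{2n}b\,r(x_0)+4\sum_k\E\,r(x_k)
    \leq8M\left[\frac n{2b}D_{f_i}(x_0,u)+\sum_k\E D_{f_i}(u,x_k)\right].
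\]
Average over $i$ and apply \eqref{eq:sampling}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Since $\E_ke_k=0$, we have $\E\langle e_k,u-x_{k+1}\rangle=-\E\langle e_k,d_k\rangle$. The step-size condition says $\beta\geq16\sigma_bM/b$. Young's inequality and Lemma~\ref{lem:convex} therefore give
\[
    \sum_k\E\Big[\langle e_k,u-x_{k+1}\rangle-\frac\beta2\|d_k\|^2\Big]
    \leq\frac1{2\beta}\sum_k\E\|e_k\|_*^2
    \leq\frac n{2b}D_f(x_0,u)+\sum_k\E D_f(u,x_k).
\]
(If $\beta=0$, then $M=0$ and $e_k=0$, and the middle expression is omitted.) Now sum \eqref{eq:step} over $k$ and take expectations. The terms $\E D_f(u,x_k)$ cancel. Because $1/\eta_k$ is nonincreasing and $D_\psi\geq0$, the $D_\psi$ terms sum to at most $D_\psi(u,x_0)/\eta_{\min}$ for every outcome. What remains is
\[
    \sum_k\E\big[F(x_{k+1})-F(u)\big]\leq\frac n{2b}D_f(x_0,u)+\frac{D_\psi(u,x_0)}{\eta_{\min}},
\]
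and \eqref{eq:any} follows from the convexity of $F$ on $D$. Finally, \eqref{eq:min} with $g=f$ and $z=x^*$ gives $D_f(x_0,x^*)\leq F(x_0)-F(x^*)$, which proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:restart}}
Each $x^{(t)}$ lies in the convex set $D$. Conditionally on the earlier runs, \eqref{eq:main} and the growth condition bound the expected gap at $x^{(t+1)}$ by
\[
    \frac1K\Big(\frac n{2b}+\frac1{\mu\eta_{\min}}\Big)\big(F(x^{(t)})-F(x^*)\big)
    \leq\frac12\big(F(x^{(t)})-F(x^*)\big).
\]
Take expectations and iterate. \qed

\subsection{Proof of Lemma \ref{lem:nonconvex}}
Fix $i$ and let $\rho:=\sqrt{1-b/n}$. For $0\leq j<k$, let $\chi_{k,j}$ be the indicator that $i$ belongs to none of the $j$ batches $B_{k-j},\ldots,B_{k-1}$, so that $\chi_{k,0}=1$. Adding up the displacements since entry $i$ was last written gives
\[
    x_k-\varphi_i^k=\sum_{j=0}^{k-1}\chi_{k,j}\,d_{k-1-j}.
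\]
Since $d_{k-1-j}$ is $\mathcal F_{k-j}$-measurable, $\E\|\chi_{k,j}d_{k-1-j}\|^2=\rho^{2j}\,\E\|d_{k-1-j}\|^2$.

Equip random sequences with the norm $N(z):=(\sum_k\E\|z_k\|^2)^{1/2}$. Viewed as a sequence in $k$ that vanishes for $k\leq j$, the $j$th summand has norm at most $\rho^jN(d)$. The triangle inequality for $N$ yields
\[
    \sum_k\E\|x_k-\varphi_i^k\|^2
    \leq\frac{N(d)^2}{(1-\rho)^2}
    \leq\frac{2(1+\rho^2)}{(1-\rho^2)^2}N(d)^2
    =\frac{2n(2n-b)}{b^2}N(d)^2.
\]
Combine this with $\|y_i^k\|_*\leq M\|x_k-\varphi_i^k\|$ and \eqref{eq:sampling}. \qed

\subsection{Proof of Theorem \ref{thm:nonconvex}}
We may assume $F(x_0)<\infty$. The point $z:=\widetilde x_{k+1}$ minimizes $F-D_f(\cdot,x_k)+D_\psi(\cdot,x_k)/\eta_k$, and $f-D_f(\cdot,x_k)$ is affine. Testing \eqref{eq:min} at $x_k$ thus gives
\[
    \frac{D_\psi(x_k,z)}{\eta_k}\leq F(x_k)-F(z)+D_f(z,x_k)-\frac{D_\psi(z,x_k)}{\eta_k}.
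\]
The left side is at least $\frac{\eta_{\max}}2\|\mathcal R_k\|^2$. Add \eqref{eq:step} with $u=z$, then use Item~1 and Young's inequality:
\begin{align*}
    \frac{\eta_{\max}}2\|\mathcal R_k\|^2+F(x_{k+1})-F(x_k)
    &\leq\langle e_k,z-x_{k+1}\rangle-\frac{D_\psi(z,x_{k+1})}{\eta_k}-\frac\beta2\|d_k\|^2\\
    &\leq\frac{\eta_{\max}}2\|e_k\|_*^2-\frac\beta2\|d_k\|^2.
\end{align*}
Sum over $k$ and take expectations. The right side becomes nonpositive by Lemma~\ref{lem:nonconvex}, because $\beta\geq\Gamma_b\eta_{\max}$. The claim follows from $F(x_K)\geq F_{\inf}$. \qed

\end{document}
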